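\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\bF}{\bar F}
\newcommand{\bG}{\bar G}

\title{Blocking Probabilities in Overloaded Loss Systems with Advance Reservations: Chernoff's Law and Its Heavy-Tailed Analogue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large overloaded loss system that takes advance reservations serves the customers who book early and rejects those who book late. We determine the transition between the two. The model is a single pool of capacity $C$ with renewal arrivals at a rate proportional to $C$, and with mutually independent demands, lead times and holding times. Inter-arrival times have finite variance, while lead and holding times have finite means and regular densities. For demands with finite variance, the blocking probability falls from one to zero over a window of lead times of width $C^{-1/3}$, and its limiting shape is given by Chernoff's distribution. For regularly varying demands with tail exponent $\alpha\in(1,2)$, the width is $C^{-(\alpha-1)/(2\alpha-1)+o(1)}$, and the shape is given by the maximizer of a symmetric stable process minus a parabola. When the holding time density vanishes at zero, we also find the limit law of the idle capacity. For unit demands, the overall blocking probability exceeds Erlang's value by an explicit multiple of $C^{-2/3}$ if holding times are bounded away from zero. It falls below that value by order $C^{-1/3}$ if their density is positive at zero.

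\medskip\noindent{\bf Keywords:} loss systems; advance reservations; heavy-tailed demands; Chernoff's distribution.
\end{abstract}

\section{Introduction}

Hotels, rental fleets, communication links and staffing firms commit their capacity before it is used. A request names an amount of resource, a starting time and a duration. It is granted if that amount is still free throughout the requested interval, and it is lost otherwise. The delay between the arrival of a request and the start of its interval is the \emph{lead time}. A customer wants to know how the chance of being blocked depends on the lead time. The operator wants to know how much capacity is wasted because bookings do not fit together.

Without reservations, blocking is well understood \cite{Kelly}. With $C$ servers, Poisson arrivals and offered load $\rho C$, where $\rho>1$, Erlang's formula gives the blocking probability
\begin{equation}\label{eq:erlang}
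\frac{(\rho C)^C/C!}{\sum_{k=0}^C(\rho C)^k/k!}=1-\frac1\rho+O(C^{-1}),
\end{equation}
and the mean number of idle servers stays bounded. With reservations, the state of the system is the whole diary of future commitments, and no general formula of this kind is known. An early model is due to Virtamo \cite{Virtamo}. Coffman, Jelenkovi\'c and Poonen \cite{CJP} solved special cases and related the problem to on-line interval packing. Maillardet and Taylor \cite{MT} use the diary of an infinite-server system as a proxy. Levi and Shi \cite{LS} use that diary to bound blocking probabilities at and below critical load, for discrete lead and holding times. Van de Vrugt, Litvak and Boucherie \cite{VLB} found that reservations can either raise or lower the blocking probability, and traced the decrease to a bias in favor of short requests.

Our starting point is the model of Lu and Radovanovi\'c \cite{LR}, which combines renewal arrivals, subexponential demands $B$ and advance reservations. They keep the arrival rate fixed and show that the blocking probability is asymptotic to $\P[B>C]$. In that limit requests hardly compete, so lead times play no role. We let the arrival rate grow with the capacity and assume overload. A positive fraction of the requests is then rejected, and the diary is far from its infinite-server counterpart.

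Balancing load against capacity suggests that a request succeeds when its lead time $D$ exceeds the value $u$ with $\P[D>u]=1/\rho$. Our subject is the structure of this threshold. Under the assumptions of Section~\ref{sec:model}, chiefly that lead and holding times are independent and have densities of bounded variation, we prove that a request with lead time $d$ is blocked with probability
\[
\P[u+wZ>d]+o(1),\qquad Z=\arg\max_y\{W(y)-cy^2\},
\]
uniformly in $d$, with an explicit constant $c$. If $\E B^2<\infty$, then $w=C^{-1/3}$ and $W$ is a Brownian motion, so $Z$ has Chernoff's distribution \cite{Chernoff,G89} up to scale. If $B$ is regularly varying with tail exponent $\alpha\in(1,2)$, the window $w$ is wider and $W$ is symmetric $\alpha$-stable. The limit depends on the arrival process only through its rate, and on the holding time only through its mean. If the holding time density vanishes at zero, the idle capacity has a nondegenerate limit on the scale $Cw^2$, which is $C^{1/3}$ for finite variance. For unit demands, we find the sign and size of the deviation from \eqref{eq:erlang} in two cases: holding times bounded away from zero, and holding times with positive density at zero. This quantifies, for large overloaded systems, the two effects found in \cite{VLB}.

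The proofs follow the \emph{booking front}, the furthest point of the diary that is nearly full. A rearrangement inequality shows that the smoothed load at the front is, on average, no larger than at a typical point. Hence capacity is released at an almost constant rate. A sample path argument then identifies the front as an approximate maximizer of offered starts minus releases. From that point on we use methods familiar from cube-root asymptotics in statistics \cite{G85,KP}. The limit objects are also known from other settings: the distance to the concave majorant appears in \cite{Wang}, and the stable case in Burgers turbulence \cite{Bertoin}. To our knowledge, they have not been connected with reservation systems before.

Section~\ref{sec:model} introduces the model and proves the main result, Theorem~\ref{th:main}. Section~\ref{sec:idle} treats the idle capacity in Theorem~\ref{th:idle} and the overall blocking probability in Theorem~\ref{th:unit}. Section~\ref{sec:num} evaluates the formulas in two examples, and Section~\ref{sec:concl} concludes. The Appendix constructs a stationary regime.

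\section{Systems with advance reservations}\label{sec:model}

Fix $\lambda>0$ and a positive random variable $\zeta$ with mean one and finite variance. Requests for a pool of capacity $C$ arrive at the points $\dots<\tau_0\le0<\tau_1<\cdots$ of a stationary renewal process whose inter-arrival times are distributed as $\zeta/(\lambda C)$. Request $n$ has demand $B_n$, lead time $D_n$ and holding time $\theta_n$. These marks form three independent i.i.d.\ sequences of positive variables, independent of the arrival points, and their laws do not depend on $C$. The request asks for $B_n$ units on $(s_n,e_n]$, where $s_n=\tau_n+D_n$ and $e_n=s_n+\theta_n$.

The \emph{load} of a set of requests at $x$ is the total demand of those members whose intervals contain $x$. Let $Q_t(x)$ be the load of the requests accepted strictly before time $t$. Request $n$ is accepted if and only if $Q_{\tau_n}(x)+B_n\le C$ for all $x\in(s_n,e_n]$.

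Let $\cF_n$ be generated by all arrival points and by the marks and decisions of the requests $k<n$. A \emph{stationary regime} is a sequence of decisions that obeys the acceptance rule, is jointly time-stationary with the requests, and leaves $(B_n,D_n,\theta_n)$ independent of $\cF_n$. One always exists (see the Appendix), and our results hold for every choice. Write $\P^0$ for the Palm probability, under which $\tau_0=0$. We study
\[
b_C(d)=\P^0\Big[\sup_{d<x\le d+\theta_0}Q_0(x)+B_0>C\Big],\qquad b_C=\E\, b_C(D),\qquad I=C-Q_0(0).
\]
These are the blocking probability at lead time $d$, the overall blocking probability and the idle capacity. The last is considered under the time-stationary law $\P$.

\medskip\noindent{\bf Assumptions:}
\begin{itemize}
\item With $m=\E B$, the system is overloaded: $\rho=\lambda m\,\E\theta>1$.
\item $D$ and $\theta$ have finite means and densities $f$ and $g$ of bounded variation on $\R$. The support of $D$ is an interval, and $f$ is continuous and positive at the point $u$ with $\P[D>u]=1/\rho$.
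\item Either $\E B^2<\infty$, in which case we put $\alpha=2$, or $\P[B>x]$ is regularly varying with index $-\alpha$, where $1<\alpha<2$.
\end{itemize}

If $\alpha=2$, let $h=C^{1/3}$. Otherwise choose $h\to\infty$ with $\sqrt{Ch}\,\P[B>h]\to1$. In both cases put $w=\sqrt{h/C}$, so that
\begin{equation}\label{eq:scales}
h=Cw^2=C^{\frac1{2\alpha-1}+o(1)},\qquad w=C^{-\frac{\alpha-1}{2\alpha-1}+o(1)} .
\end{equation}
Let $\nu=\lambda/\rho$ and $c=\lambda mf(u)/2$. Let $W$ be a two-sided L\'evy process with $W(0)=0$. For $\alpha=2$ it is a Brownian motion with variance $2\nu\E B^2$ per unit time. For $\alpha<2$ it is symmetric stable with L\'evy measure $\nu\alpha|x|^{-\alpha-1}dx$. When maximizing, we take $W$ upper semicontinuous at its jumps. Define
\[
M(z)=\max_y\{W(y)-cy^2+2czy\},\qquad Z=\arg\max_y\{W(y)-cy^2\},\qquad J=\min_zM(z).
\]
Thus $J$ is the value at zero of the least concave majorant of $W(y)-cy^2$.

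\begin{lemma}\label{l:limit}
The maximizer $Z$ is a.s.\ unique and has a continuous distribution, and $J>0$ a.s. If $\alpha=2$, then $\E J=\E W(Z)-2c\,\E Z^2=2c\,\E Z^2$.
\end{lemma}

\begin{proof}
Since $W(y)=o(y^2)$, the function $M$ is finite and convex, and it tends to infinity with $|z|$. If $y$ attains $M(z)$, then $2cy$ is a subgradient at $z$. So the maximizer $\xi(z)$ is unique for all but countably many $z$, and $M'=2c\xi$ almost everywhere. By stationarity of increments, the set of maximizers for $z$ is distributed as $z$ plus the set for $0$. Fubini's theorem gives uniqueness at $z=0$, and $\xi(z)$ has the law of $z+Z$.

By scaling and Blumenthal's zero--one law, $\limsup_{y\downarrow0}W(y)/y=\infty$. Hence a.s.\ $M(z)>0$ for all $z$. This gives $J>0$ and $\P[Z=-z]=\P[\xi(z)=0]=0$.

Finally,
\[
J=M(0)-2c\int_{-\infty}^0\xi(z)^+dz-2c\int_0^\infty\xi(z)^-dz .
\]
For $\alpha=2$, taking expectations gives $\E J=\E M(0)-c\,\E Z^2$. Now use $M(0)=W(Z)-cZ^2$ and Groeneboom's identity $\E M(0)=3c\,\E Z^2<\infty$; see \cite{G11} and \cite[(1.7)]{Janson}.
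\end{proof}

\subsection{Blocking probability as a function of the lead time}

\begin{theorem}\label{th:main}
Under the Assumptions,
\[
\sup_{d\ge0}\big|\,b_C(d)-\P[u+wZ>d]\,\big|\to0\quad\text{as }C\to\infty .
\]
\end{theorem}

\noindent{\bf Remark:} Let $Z_0$ have the standard Chernoff distribution, which corresponds to a standard Brownian motion and $c=1$. If $\E B^2<\infty$, Brownian scaling gives
\begin{equation}\label{eq:chernoff}
wZ\ \stackrel{d}{=}\ 2\Big(\frac{\E B^2\;\E\theta}{m\,\rho^2f(u)^2\,C}\Big)^{1/3}Z_0 .
\end{equation}

The proof occupies the rest of this section. Throughout, $C$ is large, and $K$ denotes constants that do not depend on $C$. We write $\bF(x)=\P[D>x]$ and $\bG(x)=\P[\theta\ge x]1_{\{x>0\}}$. For a measure $\mu$, we write $\mu(x)=\mu[0,x)$ if $x\ge0$ and $\mu(x)=-\mu[x,0)$ if $x<0$.

If $\alpha=2$, let $p=2$. Otherwise take $p\in(1,\alpha)$ close to $\alpha$. Since $1/\alpha<\alpha/(2\alpha-1)$, by \eqref{eq:scales} we can arrange that
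\begin{equation}\label{eq:eta}
\eta:=C^{1/p}\log C=o(Cw),\qquad (Cw^{3/2})^{1/p}\log C=o(h).
\end{equation}

We will also use the following elementary fact.
\begin{quote}
$(\ast)$ If $U$ and $U'$ are finite and have the same law, and one of $(U'-U)^\pm$ is integrable, then $U'-U$ is integrable with mean zero.
\end{quote}
To see this, truncate $U$ and $U'$ at $\pm N$. The positive and negative parts of the truncated difference have equal means, and they increase to $(U'-U)^\pm$.

\subsection{Fluctuation bounds}

Let $\Lambda$ count the arrival points, and put $\Delta_j=\sup_{j\le t\le j+1}|\Lambda(j,t]-\lambda C(t-j)|$. Since $\E\zeta^2<\infty$, Doob's inequality for the stopped random walk of inter-arrival times gives the standard bound $\|\Delta_j\|_2\le K\sqrt C$.

Let $\varphi$ be integrable and of bounded variation. The suprema of $|\varphi|$ and the variations of $\varphi$ over consecutive unit intervals are summable. Integration by parts on each $(j,j+1]$ therefore gives, uniformly in $s$,
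\begin{equation}\label{eq:arr}
\Big\|\sup_T\Big|\sum_{\tau_n\le T}\varphi(s-\tau_n)-\lambda C\int_{s-T}^\infty\varphi(y)\,dy\Big|\,\Big\|_2\le K\sqrt C .
\end{equation}

A \emph{selection} picks request $n$ when $s_n$ lies in an $\cF_n$-measurable random set $\mathcal A_n$. Its \emph{rate} is $a(s)=\sum_nf(s-\tau_n)1_{\{s\in\mathcal A_n\}}$. Its \emph{start measure} and \emph{end measure} put mass $B_n$ at $s_n$ and at $e_n$, respectively, for each selected request. Conditioning the $n$th term on $\cF_n$ and summing gives their compensators, which have densities $ma$ and $m\,g*a$. In the same way, the compensator of the load is $m\,\bG*a$.

\begin{lemma}\label{l:noise}
For any selection, the load at a fixed point differs from its compensator by at most $KC^{1/p}$ in $L^p$. Let $\cM$ be the start or end measure minus its compensator, and suppose that the compensating density has mean at most $r$ on $[-\ell,\ell]$. Then, uniformly for $\ell$ in a bounded range,
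\[
\Big\|\sup_{|x|\le\ell}|\cM(x)|\Big\|_p\le K\big((r\ell)^{1/p}+1\big)\log C .
\]
\end{lemma}

\begin{proof}
Martingale differences satisfy $\E|\sum d_n|^p\le2\sum\E|d_n|^p$ for $1\le p\le2$ \cite{vBE}. Since $\E B^p<\infty$, this gives the first claim. It also gives $\E|\cM(U)|^p\le Kr|U|$ for every interval $U\subset[-\ell,\ell]$.

Divide $[0,\ell]$ into $2^k$ equal cells, where $k=O(\log C)$ and $2^{k(1-1/p)}\ge C$. At each of the $k+1$ dyadic levels, the largest $|\cM(U)|$ has $p$th moment at most $Kr\ell$. The value of $\cM$ at a grid point is a sum of at most one term from each level. This proves the bound on the grid.

Inside a cell, $|\cM|$ exceeds the larger of its endpoint values by at most the compensator of the cell. By \eqref{eq:arr}, the compensating density has $L^p$ norm at most $KC$. So the largest cell compensator has $L^p$ norm at most $K2^{k/p}C\ell2^{-k}\le K$. The interval $[-\ell,0]$ is treated in the same way.
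\end{proof}

\subsection{The booking front}

For $\beta>0$ let
\[
R_\beta(t)=\sup\{x:Q_t(x)>C-\beta\}.
\]
This is nondecreasing in $\beta$ and $t$, and left-continuous in $t$. A finite supremum is attained, because $Q_t$ is a left-continuous step function. Fix $\beta_0\ge1$ with $\lambda\E[B;B\le\beta_0]\,\E\theta>1$. The \emph{front} is $R=R_{\beta_0}$. Its deviation $V(t)=R(t)-t-u$ is a stationary process, and we abbreviate $V=V(-u)=R(-u)$.

\begin{lemma}\label{l:range}
Almost surely, $R_\beta(t)$ is finite for $\beta_0\le\beta\le C/2$. There are finite constants $L$ and $L_1<\operatorname{ess\,sup}(D+\theta)$ such that
\[
\P[|V|>L]\le KC^{1-p}\le K\eta/C,\qquad \P^0[R_{C/2}(0)>L_1]\le K\eta/C .
\]
\end{lemma}

\begin{proof}
Choose $0<L_0<L_1<\operatorname{ess\,sup}(D+\theta)$ with $\lambda m\,\E(D+\theta-L_0)^+\le1/4$. There are finitely many requests with $\tau_n<0$ and $e_n>L_0$, so $R_{C/2}(0)<\infty$. Their total demand has mean at most $C/4$. By the martingale inequality and \eqref{eq:arr}, it deviates from its mean by at most $KC^{1/p}$ in $L^p$. Hence $\P[R_{C/2}(0)>L_0]\le KC^{1-p}$.

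Put $\delta=L_1-L_0$. If $R_{C/2}(\delta)\le L_1$, then $R_{C/2}(\tau_n)-\tau_n\le L_1$ for every $\tau_n\in(0,\delta]$. Since $\E|\Lambda(0,\delta]-\lambda C\delta|\le K\sqrt C$, the Palm bound follows.

Next choose $L_2$ with $\lambda\E[B;B\le\beta_0]\,\E\min(\theta,L_2)>1$. Consider the load at $t$ of all offered requests with $B_n\le\beta_0$ and $s_n\ge t-L_2$. If $R(t)<t-L_2$, all requests contributing to this load were accepted, so it is at most $C$. But its mean is a fixed multiple of $C$ greater than $C$, and its variance is $O(C)$ by \eqref{eq:arr}. So $\P[R(t)<t-L_2]\le K/C$. By ergodicity of the input, this load exceeds $C$ at arbitrarily early times, which gives $R(t)>-\infty$.
\end{proof}

We classify requests as follows. Request $n$ is
\begin{itemize}
\item \emph{ahead} if $s_n\ge R(\tau_n)$;
\item \emph{clear} if $s_n\ge R_{B_n}(\tau_n)$, that is, if it would be accepted whatever its holding time;
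\item \emph{irregular} if it is ahead or clear, but not both;
\item \emph{buried} if it is accepted and $e_n<R(\tau_n)$.
\end{itemize}
The first three properties do not involve $\theta_n$.

Among the requests arriving before $t$, let $X_t$ be the load of those that are ahead, accepted or not. Let $Q^\circ_t$ be the load of those that are accepted and not buried. Write $X$ and $Q^\circ$ when $t=\infty$. A request buried before time $t$ does not reach $R(t)$, so
\begin{equation}\label{eq:full}
Q_t^\circ\le Q^\circ\le C,\qquad Q^\circ_t(R(t))>C-\beta_0 .
\end{equation}

Moreover, \emph{a request counted in exactly one of $X_t$ and $Q^\circ_t$ is irregular.} If it is ahead and rejected, it is not clear. If it is accepted but neither ahead nor buried, it covers $R(\tau_n)$. Then $B_n<\beta_0$, so there is also room for it beyond $e_n$, and it is clear.

\begin{lemma}\label{l:irr}
Fix $\gamma$ with $\P[B\le\gamma]>0$. For $\max(\gamma,\beta_0)\le\beta\le C/2$,
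\begin{equation}\label{eq:fronts}
\P^0[R_\gamma(0)\le D_0<R_\beta(0)]\le K\big(\sqrt{\beta/C}+\eta/C\big).
\end{equation}
Also, $\E^0[B_0;\text{request $0$ is irregular}]\le K\eta/C$.
\end{lemma}

\begin{proof}
We first show that there is a constant $c_0>0$ with
\begin{equation}\label{eq:cover}
\P[r\le D<y\le D+\theta]\ge c_0\,\P[r\le D<y]\qquad\text{for all }r<y\le L_1 .
\end{equation}
Let $d_-<d_+\le\infty$ be the endpoints of the support of $D$. Choose $\delta>0$ with $\bG(\delta)>0$ and $L_1-\delta<d_+$. If $y-\max(r,d_-)\le\delta$, then \eqref{eq:cover} holds with constant $\bG(\delta)$. Otherwise its left side is at least $\bG(\delta)\P[y-\delta\le D<y]$. This is continuous and positive for $y$ in the compact interval $[d_-+\delta,L_1]$, which proves \eqref{eq:cover}.

Let $q(\beta)=\E^0[B_0;\ 0\text{ is clear},\ s_0<R_\beta(0)]$ and $x=R_\beta(0)$. By stationarity in the index,
\[
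Nq(\beta)=\sum_{k=0}^{N-1}\E^0[B_k;\ R_{B_k}(\tau_k)\le s_k<R_\beta(\tau_k)].
\]
We bound the sum in three parts.

(i) The event $x>L_1$ contributes at most $KN\eta/C$, by Lemma~\ref{l:range}.

(ii) The event $x\le s_k<R_\beta(\tau_k)$ contributes at most $m\|f\|_\infty\E^0[R_\beta(\tau_k)-x]$ to the $k$th term. By $(\ast)$, applied to the stationary sequence $R_\beta(\tau_k)-\tau_k$, this expectation equals $k/(\lambda C)$. The total is at most $KN^2/C$.

(iii) There remains the event $R_{B_k}(\tau_k)\le s_k<x\le L_1$. Given $\cF_k$ and $B_k$, it has the form $r\le D_k<y$ with $y=x-\tau_k\le L_1$. By \eqref{eq:cover}, the request then covers $x$ with conditional probability at least $c_0$. Such requests are accepted, and fewer than $\beta$ units were free at $x$ at time zero. So this part is at most $\beta/c_0$.

Taking $N=\lceil\sqrt{\beta C}\rceil$ gives $q(\beta)\le K(\sqrt{\beta/C}+\eta/C)$. The event in \eqref{eq:fronts} is independent of $B_0$, and on it the request is clear whenever $B_0\le\gamma$. Its probability is therefore at most $q(\beta)/\E[B;B\le\gamma]$, which proves \eqref{eq:fronts}.

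Requests that are clear but not ahead contribute $q(\beta_0)$ to the last claim. For those that are ahead but not clear, condition on $B_0=\beta>\beta_0$. Use \eqref{eq:fronts} with $\gamma=\beta_0$, or the trivial bound if $\beta>C/2$. It remains to note that
\[
\E\big[B\min(1,\sqrt{B/C})\big]\le C^{1/p-1}\,\E B^{2-1/p}\le K\eta/C,
\]
because $2-1/p\le p$.
\end{proof}

Let $\mu$ put mass $B_n$ at both endpoints of every irregular request. By Lemma~\ref{l:irr}, $\mu$ is a stationary measure of intensity at most $K\eta$. Since irregularity does not involve the holding time, the load of the irregular requests at a fixed point has mean at most $K\eta$. Hence
\begin{equation}\label{eq:QX}
\E\sup_{|x|\le L}|Q^\circ(x)-X(x)|\le K\eta .
\end{equation}

\subsection{The rate at which capacity is released}

Define
\[
T(s)=\max\{t:R(t)\le s\},\qquad v(s)=s-T(s)-u,\qquad A(s)=\bF(u+v(s)).
\]
The time $T(s)$ is finite, because $R$ is monotone and $R(t)-t$ is stationary and finite. The process $v$ is stationary. Since $T(s)<t$ is equivalent to $R(t)>s$, the variable $v(s)$ has the same law as $V$.

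A request is ahead exactly when $\tau_n\le T(s_n)$. From now on, $a$, $S$ and $\cE$ denote the rate, start measure and end measure of this selection. By \eqref{eq:arr},
\begin{equation}\label{eq:aA}
\|a(s)-\lambda CA(s)\|_2\le K\sqrt C .
\end{equation}
The next lemma controls the feedback of past decisions on the present diary.

\begin{lemma}\label{l:release}
$\E\,|(g*A)(0)-\bF(u)|\le K\eta/C$.
\end{lemma}

\begin{proof}
Let $Y=\lambda Cm\,\bG*A$, so that $0\le Y\le\rho C$. We have $X(x)-X(0)=S(x)-\cE(x)$ and $(\bG*a)'=a-g*a$. Thus Lemma~\ref{l:noise} and \eqref{eq:aA} give $\E\sup_{|x|\le L}|X(x)-Y(x)|\le K\eta$. Together with \eqref{eq:full}, \eqref{eq:QX} and Lemma~\ref{l:range}, this yields
\begin{equation}\label{eq:two}
\E(Y(0)-C)^+\le K\eta,\qquad \E Y(V)\ge C-K\eta .
\end{equation}

We claim that $\E Y(V)\le\E Y(0)$. By stationarity,
\[
\E Y(V)=\lambda Cm\int\E[A(s)\bG(R(-u)-s)]\,ds=\lambda Cm\,\E\Big[A(0)\int\bG(R(t))\,dt\Big].
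\]
The front spends time $T(z)-T(0)=z-v(z)+v(0)$ in $(0,z]$. Therefore
\begin{equation}\label{eq:Xi}
\E Y(V)=\E Y(0)-\lambda Cm\,\Xi,\qquad \Xi=\int g(z)\,\E\big[A(0)(v(z)-v(0))\big]dz .
\end{equation}
Here $v(z)-v(0)\le z$, so $(\ast)$ gives $\E|v(z)-v(0)|\le2z$.

Let $\phi$ be nondecreasing and $1$-Lipschitz, and put $\Phi(y)=\int_0^y\bF(u+r)\,d\phi(r)$. Since $\bF$ is nonincreasing,
\[
\Phi(v(z))-\Phi(v(0))\le A(0)\big(\phi(v(z))-\phi(v(0))\big).
\]
The left side is integrable, so it has mean zero by $(\ast)$. Hence
\begin{equation}\label{eq:rearr}
\E\big[A(0)\big(\phi(v(z))-\phi(v(0))\big)\big]\ge0 .
\end{equation}
Taking $\phi(y)=y$ gives $\Xi\ge0$, as claimed. Now \eqref{eq:two} implies $\E|Y(0)-C|\le K\eta$.

It remains to recover $g*A$ from $\bG*A$. Wiener's lemma \cite[Chapter 2]{GLS} states that if $\varphi\in L^1(\R)$ and $1+\hat\varphi$ has no real zero, then $\delta_0+\varphi$ has a convolution inverse in $\delta_0+L^1(\R)$. Take $\varphi=\bG-g$, with $\hat\varphi(\omega)=\int e^{-i\omega x}\varphi(x)\,dx$. Since $1-\hat g=i\omega\widehat{\bG}$, we have $1+\hat\varphi=(1+i\omega)\widehat{\bG}$. This has no zero, because $|\hat g(\omega)|<1$ for $\omega\ne0$ and $\widehat{\bG}(0)=\E\theta$.

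As $g$ has bounded variation, $\chi=(\delta_0+\varphi)^{-1}*(g+dg)$ is a finite signed measure. Its transform is $\hat g/\widehat{\bG}$, so $\chi*\bG=g$ and $\chi(\R)=1/\E\theta$. Consequently
\[
\lambda Cm\,\big(g*A-\bF(u)\big)=\chi*(Y-C),
\]
and the lemma follows from the stationarity of $Y$.
\end{proof}

\subsection{The front as the location of a maximum}

Let $S_t$ be the start measure of \emph{all} requests arriving before $t$, including the rejected ones. Put
\[
\Gamma_t(x)=S_t(x)-\cE(x).
\]

\begin{lemma}\label{l:argmax}
For all $t$ and $x$, $\ \Gamma_t(x)\le\Gamma_t(R(t))+\beta_0+|\mu(x)-\mu(R(t))|$.
\end{lemma}

\begin{proof}
Write $r=R(t)$. We claim that $\Gamma_t(x)-\Gamma_t(r)\le X_t(x)-X_t(r)$.

Suppose that $x>r$. Every request that arrives before $t$ and starts in $[r,x)$ is ahead. So $X_t(x)-X_t(r)\ge S_t[r,x)-\cE[r,x)$.

Suppose that $x<r$. A request that is ahead and arrives at or after $t$ ends beyond $r$. So $\cE[x,r)$ counts only requests that arrive before $t$, and $X_t(r)-X_t(x)\le S_t[x,r)-\cE[x,r)$.

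This proves the claim. The increments of $X_t$ and $Q_t^\circ$ between $x$ and $r$ differ by at most $|\mu(x)-\mu(r)|$, and $Q^\circ_t(x)-Q^\circ_t(r)\le\beta_0$ by \eqref{eq:full}.
\end{proof}

Let $\Psi(x)=\int_0^x(\bF(u)-\bF(u+s))\,ds$. This function is convex, and $\Psi(x)\sim f(u)x^2/2$ as $x\to0$. Hence $\Psi(x)\ge x^2/K$ on $[-L,L]$. By \eqref{eq:arr}, \eqref{eq:aA} and Lemmas~\ref{l:noise} and~\ref{l:release},
\[
\E\sup_{|x|\le L}|\Gamma_{-u}(x)+\lambda Cm\Psi(x)|\le K\eta .
\]
Lemma~\ref{l:argmax} with $t=-u$ and $x=0$ now gives a first, rough estimate:
\begin{equation}\label{eq:rough}
\E[V^2;|V|\le L]\le K\eta/C .
\end{equation}

To sharpen it, we compare with the \emph{reference} selection $\{D_n>u\}$, which has rate $a^{\rm ref}$ and measures $S^{\rm ref}$ and $\cE^{\rm ref}$. The selections ``ahead but not reference'' and ``reference but not ahead'' have total rate $|a-a^{\rm ref}|$ almost everywhere. By \eqref{eq:arr}, \eqref{eq:rough} and Lemma~\ref{l:range},
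\begin{equation}\label{eq:misclass}
\E|a(s)-a^{\rm ref}(s)|\le KC\,\E\min(|V|,1)+K\sqrt C\le KC\sqrt w .
\end{equation}

We measure errors in the norm
\[
\|\varphi\|_*=\sup_{|x|\le L}\frac{|\varphi(x)|}{h(1+|x|/w)^{5/4}}\ \le\ \frac Kh\sum_j2^{-5j/4}\sup_{|x|\le\ell_j}|\varphi(x)|,
\]
where $\ell_j=\min(2^jw,L)$ runs over $O(\log C)$ scales, starting from $j=0$. If the total variation of a random signed measure has mean density at most $K\eta$, then its expected norm is at most $K\eta w/h$. This tends to zero by \eqref{eq:eta}. In particular, $\E\|\mu\|_*\to0$.

\begin{lemma}\label{l:expand}
On an extended probability space there is a process $H$ such that
\[
\E\|\Gamma_{-u}-H+\lambda Cm\Psi\|_*\to0,\qquad \E\|H\|_*\le K,
\]
and $H(w\,\cdot)/h\Rightarrow W$ in the Skorokhod $J_1$ topology on compact intervals.
\end{lemma}

\begin{proof}
Write
\[
\Gamma_{-u}=(S^{\rm ref}-\cE^{\rm ref})+(S_{-u}-S^{\rm ref})+(\cE^{\rm ref}-\cE).
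\]

\emph{The third term.} By \eqref{eq:arr}, \eqref{eq:aA} and Lemma~\ref{l:release}, its compensating density has mean absolute value at most $K\eta$. By Lemma~\ref{l:noise} and \eqref{eq:misclass}, its martingale part has expected norm at most $Kh^{-1}((Cw^{3/2})^{1/p}+1)\log C$. Both contributions tend to zero by \eqref{eq:eta}.

\emph{The second term.} By \eqref{eq:arr}, its compensator is $-\lambda Cm\Psi$ plus the integral of a density with $L^2$ norm at most $K\sqrt C$. The term is the difference of the start measures of the selections $\{\tau_n<-u,\,D_n\le u\}$ and $\{\tau_n\ge-u,\,D_n>u\}$. Their mean rates at $s$ are at most $KC|s|$. So the martingale part contributes at most
\[
Kh^{-1}(w/\ell)^{5/4}\big((C\ell^2)^{1/p}+1\big)\log C
\]
at scale $\ell\in[w,L]$. A power of $\ell$ is largest at an endpoint, so this is at most $Kh^{1/p-1}\log C+Kw^{1/4}\eta/(Cw)$. The sum over the scales tends to zero.

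\emph{The first term.} Take an independent Poisson process of rate $\lambda C$, with fluctuations $\Delta_j'$. In each interval $(j,j+1]$, pair its $i$th point with the $i$th arrival point, as far as possible. Put $f_u=f1_{(u,\infty)}$. An arrival at $\tau$ produces a reference request whose start has subdensity $f_u(s-\tau)$. Let each Poisson point $\tau'$ produce a request in the same way. Couple the members of each pair maximally, independently over pairs, so that they produce the same start, demand and holding time with subdensity $\min(f_u(s-\tau),f_u(s-\tau'))$.

In $(j,j+1]$, at most $\Delta_j+\Delta_j'$ points are unpaired, and any given time separates at most $\Delta_j+\Delta_j'$ pairs. So, given both point processes, the starts of the requests that appear in only one system have mean density at most
\[
\sum_j(\Delta_j+\Delta_j')\,\big(\text{supremum plus variation of $f_u$ on }[s-j-1,s-j]\big).
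\]
This has $L^2$ norm at most $K\sqrt C$. So does its convolution with $g$, which bounds the density of their ends. The marks $B$ and $\theta$ of these requests have their usual laws.

Let $H(x)$ be the start measure minus the end measure of the new system. We have shown that $\E\|S^{\rm ref}-\cE^{\rm ref}-H\|_*\to0$, which completes the first claim.

The starts and the ends of the new system each form a compound Poisson process of rate $\nu C$ with jumps distributed as $B$. Center both processes and split their jumps at $h$. For $y\ge1$, Doob's inequality gives
\[
\E\sup_{|x|\le yw}|H(x)|\le K\big(Cwy\,\E[B^2;B\le h]\big)^{1/2}+KCwy\,\E[B;B>h]\le Khy ,
\]
where we use Karamata's theorem if $\alpha<2$. Hence $\E\|H\|_*\le K$.

On $[-Nw,Nw]$, with $N$ fixed, the two processes are dependent only through the requests with both endpoints in this window. Since $g$ is bounded, their expected number is $O(h)$. Replace their ends by those of an independent copy of this Poisson family. The change is a process with independent symmetric increments, whose supremum is $O(h^{1/p})=o(h)$ in $L^p$. What remains is a compound Poisson process with jumps $+B$ and $-B$, each at rate $\nu C$. By the choice of $h$, its scaled marginals converge to those of $W$. For L\'evy processes, convergence of marginals implies $J_1$ convergence \cite[Chapter 15]{Kallenberg}.
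\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{l:argmax} with $t=-u$ and $x=0$, and use Lemma~\ref{l:expand}. On $\{|V|\le L\}$ we obtain $(V/w)^2\le U(1+|V|/w)^{5/4}$ for a random variable $U$ with $\E U\le K$. Hence
\begin{equation}\label{eq:tight}
\E\big[(|V|/w)^{3/4};|V|\le L\big]\le K ,
\end{equation}
and $V/w$ is tight. Also, $\Gamma_{-u}(wy)/h\Rightarrow W(y)-cy^2$.

Take a subsequence along which these objects converge jointly, and use Skorokhod's representation. By Lemma~\ref{l:argmax}, the value of $\Gamma_{-u}(w\,\cdot)/h$ at $V/w$ is at least its supremum over any fixed compact interval, less $o(1)$. So the limit of $V/w$ maximizes the upper semicontinuous version of $W(y)-cy^2$. By uniqueness of the maximizer,
\begin{equation}\label{eq:joint}
\big(H(w\,\cdot)/h,\ V/w\big)\Rightarrow(W,Z).
\end{equation}

We next pass to the Palm probability. For $\tau_n\in(0,\varepsilon w]$, monotonicity of $R$ gives $V(0)-\varepsilon w\le V(\tau_n)\le V(\varepsilon w)+\varepsilon w$. Also, $\Lambda(0,\varepsilon w]/(\lambda C\varepsilon w)\to1$ in $L^1$. As $\varepsilon$ is arbitrary, $(R(0)-u)/w\Rightarrow Z$ under $\P^0$.

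Now use \eqref{eq:fronts} with fixed levels, one of them equal to $\beta_0$. Its right side is $o(w)$, and $f\ge f(u)/2$ near $u$. So the two fronts differ by $o(w)$ in probability. It follows that under $\P^0$,
\begin{equation}\label{eq:allfronts}
(R_\gamma(0)-u)/w\Rightarrow Z\qquad\text{for every fixed $\gamma$ with }\P[B\le\gamma]>0 .
\end{equation}

Clear requests are accepted, so for every $\beta$,
\[
b_C(d)\le\P^0[R_\beta(0)>d]+\P[B>\beta].
\]
For a lower bound, fix $\delta>0$ and suppose that $B_0\ge\gamma$ and $\theta_0>3\delta$. The request is blocked if its interval contains $R_\gamma(\tau_{-k})$ for some $k\ge0$. If $d>u-2\delta$, take $k=0$. The interval then contains $R_\gamma(0)$ whenever $d<R_\gamma(0)\le u+\delta$. If $d\le u-2\delta$, take $k=\lfloor\lambda C(u-d-\delta)\rfloor$. By \eqref{eq:allfronts}, stationarity and the law of large numbers, $R_\gamma(\tau_{-k})-d\to\delta$ in probability, uniformly in such $d$. Thus, uniformly in $d\ge0$,
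\[
b_C(d)\ge\P^0[R_\gamma(0)>d]-\P[B<\gamma]-\P[\theta\le3\delta]-o(1).
\]
Since $Z$ has a continuous law, the distribution functions in \eqref{eq:allfronts} converge uniformly. Take $\gamma$ to be an $\varepsilon$-quantile of $B$, and let $\varepsilon\downarrow0$, $\delta\downarrow0$ and $\beta\uparrow\infty$.
\end{proof}

\section{Idle capacity and the overall blocking probability}\label{sec:idle}

The front advances by jumps and leaves unused capacity behind it. Only very short requests can fill these holes.

\subsection{Idle capacity}

Let $I^\circ=C-Q^\circ(0)$. Then $0\le I\le I^\circ$, and $I^\circ-I$ is the load of the buried requests at zero.

\begin{theorem}\label{th:idle}
Under the Assumptions, $I^\circ/h\Rightarrow J$, so $I/h$ is tight. If in addition $g(0+)=0$, then $I/h\Rightarrow J$.
\end{theorem}

\begin{proof}
First, uniformly for $(z,y)$ in compact sets,
\begin{equation}\label{eq:tilt}
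h^{-1}\big(\Gamma_{-u+wz}(wy)-\Gamma_{-u}(wy)\big)\to2czy\quad\text{in probability.}
\end{equation}
Up to sign, the difference is the total demand of the requests that arrive between $-u$ and $-u+wz$ and start between $0$ and $wy$. By \eqref{eq:arr}, its compensator is $\lambda mf(u)zyh+o(h)$ in $L^1$. By Lemma~\ref{l:noise}, its martingale part is $O(h^{1/p}\log C)$. This proves pointwise convergence, and monotonicity in each quadrant gives uniformity.

Next, for every $t$,
\begin{equation}\label{eq:minmax}
X(R(t))-X(0)\le\Gamma_t(R(t)).
\end{equation}
If $R(t)>0$, this holds because every request that is ahead and starts in $[0,R(t))$ arrives before $t$. If $R(t)\le0$, it holds because every request that arrives before $t$ and starts in $[R(t),0)$ is ahead.

For $t=T(0)$ we have $R(t)\le0$, and a request starting in $[R(t),0)$ is ahead exactly when it arrives no later than $t$. So for this $t$, the left side of \eqref{eq:minmax} equals $\Gamma_{t+}(R(t))$. Moreover, by \eqref{eq:full}, for every $t$ the left side of \eqref{eq:minmax} differs from $I^\circ$ by at most $\beta_0+|\mu(R(t))|$.

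Take $N$ large, and then $N'$ large. By tightness of $V/w$, the following event has probability close to one: $|T(0)+u|<Nw$, and $|R(t)|\le N'w$ whenever $|t+u|\le Nw$. On this event, the preceding facts, Lemma~\ref{l:argmax} and \eqref{eq:tilt} give
\[
\frac{I^\circ}h=\min_{|z|\le N}\ \sup_{|y|\le N'}\Big\{\frac{\Gamma_{-u}(wy)}h+2czy\Big\}+o_\P(1).
\]
The right side converges in law to the same functional of $W(y)-cy^2$. That functional equals $J$ with probability close to one. Hence $I^\circ/h\Rightarrow J$.

A buried request that covers zero arrives after $T(0)$. By then, each of the points $R(T(0))\le0$ and $R(T(0)+)>0$ has fewer than $\beta_0$ free units. So the requests of this kind that cover either point have total demand below $2\beta_0$. On the event above, all the others have holding time at most $2N'w$. The mean load of all offered requests that are so short is $\lambda Cm\,\E[\theta;\theta\le2N'w]$, which is $o(h)$ if $g(0+)=0$.
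\end{proof}

\subsection{Comparison with Erlang's formula}

\begin{theorem}\label{th:unit}
Let the Assumptions hold with $B=1$ and integer $C$, and put
\[
\kappa=\frac{4\,\E Z_0^2}{(\rho f(u)\,\E\theta)^{1/3}},\qquad\text{where }4\,\E Z_0^2\approx1.054 .
\]
\begin{itemize}
\item[(i)] If $g(0+)=0$, then $\E I\sim\kappa C^{1/3}$.
\item[(ii)] If $\theta$ is bounded away from zero, then
\[
b_C=1-\frac1\rho+\frac\kappa\rho\,C^{-2/3}+o(C^{-2/3}).
\]
\item[(iii)] If $g(0+)>0$, there are constants $0<k_1<k_2$ such that, for all large $C$,
\[
1-\frac1\rho-k_2C^{-1/3}\le b_C\le1-\frac1\rho-k_1C^{-1/3}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $\beta_0=1$. Then ahead means clear, so no request is irregular, $Q^\circ=X$ and $X(V)=C$. Here $p=2$ and $\eta=\sqrt C\log C$. By Lemma~\ref{l:limit} and \eqref{eq:chernoff}, $\E J=\kappa$. We first prove that
\begin{equation}\label{eq:mean}
\E I^\circ/h\to\E J .
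\end{equation}
The lower bound follows from Theorem~\ref{th:idle} and Fatou's lemma.

For the upper bound, we use $I^\circ=X(V)-X(0)$ and write
\[
X(x)-X(0)=H(x)+Y(x)-Y(0)+\epsilon(x).
\]
The error $\epsilon$ has three parts: the unmatched requests in Lemma~\ref{l:expand}, the integrals of the errors in \eqref{eq:arr}, and the martingale parts of the two selections in \eqref{eq:misclass}. Given the two arrival processes, the number of unmatched endpoints in $[-\ell,\ell]$ is a sum of independent bounded variables. Its conditional mean has $L^2$ norm at most $K\sqrt C\ell$. With Lemma~\ref{l:noise}, we obtain
\[
\Big\|\sup_{|x|\le\ell}|\epsilon(x)|\Big\|_2\le K\big(\sqrt C\,\ell+C^{5/12}\ell^{1/2}\log C\big),\qquad w\le\ell\le L .
\]
By \eqref{eq:rough}, the probability that $\ell_j$ is the first scale with $|V|\le\ell_j$ is at most $\min(1,K\eta/(C\ell_j^2))$. The Cauchy--Schwarz inequality on each scale gives
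\[
\E[|\epsilon(V)|;|V|\le L]\le K\log C\,\big(\sqrt\eta+C^{5/12}(\eta/C)^{1/4}\log C\big)=C^{7/24+o(1)}=o(h).
\]
Both $X$ and $Y$ are $O(C)$, and $\P[|V|>L]\le K/C$. So \eqref{eq:Xi} yields
\begin{equation}\label{eq:energy}
\E I^\circ=\E[H(V);|V|\le L]-\lambda C\,\Xi+o(h).
\end{equation}

The process $H$ is now a difference of two centered Poisson processes. For every $q\ge2$ and $y\ge1$, its supremum over $|x|\le yw$ has $L^q$ norm at most $K_qh\sqrt y$. Summing over scales, $|H(x)|\le hU(1+|x|/w)^{5/8}$ on $[-L,L]$, with $U$ bounded in every $L^q$. By \eqref{eq:tight} and H\"older's inequality, $h^{-1}H(V)1_{\{|V|\le L\}}$ is bounded in $L^{9/8}$. By \eqref{eq:joint}, its mean tends to $\E W(Z)$.

To bound $\Xi$, let $\phi$ denote truncation at $\pm Nw$. Apply \eqref{eq:rearr} to the function $y-\phi(y)$, and then use stationarity and Lemma~\ref{l:release}:
\[
\Xi\ge\E\big[\phi(v(0))\big((g*A)(0)-A(0)\big)\big]=\E\big[\phi(V)\big(\bF(u)-\bF(u+V)\big)\big]+o(w^2).
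\]
The last integrand is nonnegative. Fatou's lemma, followed by $N\to\infty$, gives $\liminf\lambda\Xi/w^2\ge2c\,\E Z^2$. Thus \eqref{eq:energy} implies $\limsup\E I^\circ/h\le\E W(Z)-2c\,\E Z^2$, which equals $\E J$ by Lemma~\ref{l:limit}. This proves \eqref{eq:mean}. It follows that $I^\circ/h$ is uniformly integrable.

(i) Since $0\le I\le I^\circ$, the variables $I/h$ are uniformly integrable too. The claim follows from Theorem~\ref{th:idle}.

(ii) An accepted request is either ahead or buried, and being ahead does not involve the holding time. So Little's formula gives
\begin{equation}\label{eq:little}
b_C=1-\frac1\rho+\frac{\E I^\circ}{\rho C}-\P^0[\text{buried}],\qquad \lambda C\,\E^0[\theta_0;\text{buried}]=\E(I^\circ-I).
\end{equation}
If $\theta$ is bounded away from zero, then (i) and \eqref{eq:mean} show that $\P^0[\text{buried}]=o(h/C)$. The claim follows.

(iii) By \eqref{eq:mean} and \eqref{eq:little}, it suffices to show that $\P^0[\text{buried}]$ is of order $w$. For the upper bound,
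\[
\P^0[\text{buried}]\le\P[\theta\le w]+\frac{\E I^\circ}{\lambda Cw}\le Kw .
\]

For the lower bound, fix $\varepsilon>0$ with $\P[D<u-\varepsilon]>0$. We claim that there are constants $\delta,\delta',\delta''\in(0,1)$ and $N$ such that, for large $C$, the following hold together with probability at least $1/2$:
\begin{itemize}
\item[(a)] $X(x)<C-\delta h$ for $0\le x\le\delta'w$;
\item[(b)] $R(T(0))\ge-Nw$ and $R(-u+\varepsilon)>w$;
\item[(c)] at least $\delta''h$ requests have $0<s_n<\delta'w/2$, $\theta_n<\delta'w/2$ and $D_n<u-\varepsilon$.
\end{itemize}
For (a), note that $I^\circ/h\Rightarrow J>0$. As in \eqref{eq:minmax}, $X(x)-X(0)\le\Gamma_t(x)$ for $0\le x\le R(t)$. Take $t=-u+zw$ with $z$ large, so that $R(t)\ge w$ with probability close to one. The process $\Gamma_t(w\,\cdot)/h$ has a continuous limit that vanishes at zero. So (a) has probability close to one for small $\delta$ and $\delta'$. Property (b) follows from tightness. In (c), the count is a sum of independent indicators given the arrival points. By \eqref{eq:arr} and $g(0+)>0$, its conditional mean divided by $h$ converges in probability to a positive constant. This proves the claim.

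By (b), the requests in (c) are buried if they are accepted. If one of them is rejected, then some $x\in(0,\delta'w]$ is full, and by (a) more than $\delta h$ buried requests cover $x$. These arrive after $T(0)$, so they cannot cover the full point $R(T(0))$. In either case, at least $\min(\delta,\delta'')h$ buried requests start in $[-Nw,w]$. The expected number of such requests is $\lambda C(N+1)w\,\P^0[\text{buried}]$. Hence $\P^0[\text{buried}]\ge h/(KCw)=w/K$.
\end{proof}

\section{Numerical examples}\label{sec:num}

The figures below are evaluations of the leading asymptotic terms, not simulations. We use $\E Z_0^2\approx0.2636$ and $\P[Z_0>0.998]\approx0.025$ from \cite{GW}.

\medskip\noindent{\bf Example 1.} Let demands be of unit size, lead times exponential, and holding times bounded away from zero. Then $u=\E D\log\rho$ and $\rho f(u)=1/\E D$, so
\[
wZ\stackrel d=2\Big(\frac{(\E D)^2\,\E\theta}{C}\Big)^{1/3}Z_0,\qquad \E I\sim4\,\E Z_0^2\Big(\frac{C\,\E D}{\E\theta}\Big)^{1/3}.
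\]
Neither expression depends on the degree of overload. Take $C=1000$, $\rho=2$ and $\E D=\E\theta=1$. The limiting blocking curve falls from $0.975$ at lead time $0.49$ to $0.025$ at lead time $0.89$. The formula for $\E I$ gives about $10.5$ idle servers, against about one in Erlang's model.

\medskip\noindent{\bf Example 2.} Let $\P[B>x]=x^{-3/2}$ for $x\ge1$, and let $g(0+)=0$. Then $w=C^{-1/4}$ and $h=C^{1/2}$. Compared with finite variance, the heavy tail widens the window by a factor of order $C^{1/12}$ and increases the typical idle capacity by a factor of order $C^{1/6}$.

\section{Concluding remarks}\label{sec:concl}

For a single overloaded pool satisfying the Assumptions, we have found the limiting dependence of the blocking probability on the lead time. Two features of the fixed-load result in \cite{LR} survive when requests compete for capacity. The limit is insensitive to the shapes of the inter-arrival and holding time distributions, and the tail of the demand determines the scale. The overall blocking probability is more delicate. Already for unit demands, the sign of its deviation from Erlang's formula depends on the behavior of the holding time distribution near zero.

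Our proofs do not cover lattice holding times, dependence between lead and holding times, or networks of several resources. For random demands, we have obtained the limit law of the idle capacity but not the asymptotics of its mean.

\section*{Appendix}

We construct a stationary regime. Under $\P^0$, the input $\omega$, consisting of the inter-arrival times and the marks, is an i.i.d.\ sequence. Let $\sigma^{(k)}\in\{0,1\}^{\mathbb Z}$ be the decisions made when all requests $n<-k$ are discarded. Let $P_N$ be the law of $(\omega,\sigma^{(k)})$, with $k$ uniform on $\{1,\dots,N\}$.

There are countably many cylinder sets in $\{0,1\}^{\mathbb Z}$. So, along a subsequence, their conditional probabilities given $\omega$ all converge in the weak$^*$ topology of $L^\infty$. The limits define a law $P_\infty$ with the same $\omega$-marginal. Expectations converge for every bounded measurable function of $(\omega,\sigma)$ that, for each $\omega$, depends on finitely many coordinates of $\sigma$.

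The law $P_N$ differs from its shift by $O(1/N)$ in total variation, so $P_\infty$ is shift invariant. Since $\E(D+\theta)<\infty$, only finitely many earlier requests overlap request $n$. The indicator that decision $n$ obeys the acceptance rule is therefore a function of the above kind, and it equals one $P_\infty$-a.s. Under each $P_N$, the marks of request $n$ are independent of the inter-arrival times and of the earlier marks and decisions. This product form passes to the limit. Palm inversion, which depends only on the arrival points, now gives a stationary regime.

We do not need uniqueness and do not claim it in general. It does hold for Poisson arrivals, since the infinite-server queue with service times $D_n+\theta_n$ then empties at arbitrarily early times.

\end{document}
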